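# Minimax detection of sparse jumps at known thresholds in many nonparametric regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Keilbar, Su and Wang test for jumps in $N$ nonparametric regressions of length $T$ by maximizing over $N$ local jump estimators. We ask how much any other test can gain when the thresholds are known, at most $k$ series jump, and each series has its own unknown smooth part. Under second-order smoothness, a maximum test is rate optimal up to $k\approx N^{3/5}$, well past the $\sqrt N$ of sparse mean detection. With $k_*\asymp N^{3/5}(\log N)^{2/5}$, the smallest detectable root mean square jump has exact order
$$
\Big\{\frac{\log^2(ek_*/k)}{T\log N}\Big\}^{2/5}\quad(k\le k_*),\qquad\quad \Big(\frac Nk\Big)^{1/2}\Big\{T^2N\log\frac{eN}{k}\Big\}^{-1/5}\quad(k>k_*).
$$
The first formula is proved for $N$ polynomial in $T$, covariates with nondegenerate conditional densities, and serially independent errors with arbitrary cross-sectional correlation. The second also needs $N\le T^{1/2-\delta}$, or uncorrelated errors and $N\le T^{8-\delta}$. Both lower bounds hold for all $N\le e^T$ inside the model of Chen et al. The results extend to every smoothness $s\ge1$ and, for $k\le N/2$, to testing homogeneity of the jumps.

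## 1. Introduction

Tests for abrupt changes are now often applied to many series at once. Chen, Keilbar, Su and Wang (2023), henceforth CKSW, consider changes that occur when a covariate crosses a threshold. With known thresholds placed at zero, the reduced form of their model is
$$
Y_{jt}=f_j(X_{jt})+\gamma_j\mathbf 1\{X_{jt}\ge0\}+e_{jt},\qquad j\in[N],\ t\in[T]. \tag{1}
$$
They test whether all jumps $\gamma_j$ vanish, and whether all are equal, using the largest studentized local linear estimate. They show that localization makes cross-sectional dependence negligible for the critical value.

Under their bandwidth condition $Tb^5\log N\to0$, their power result (Corollary 1 there) covers jumps of larger order than $T^{-2/5}(\log N)^{3/5}$. They suggest $\ell_2$ aggregation for dense signals. This leaves open how many series must jump before the maximum can be improved, and by how much.

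The estimators behave like independent Gaussian variables, so one might expect aggregation to help from $k=\sqrt N$ onwards. It does not. The series without a jump still have unknown regression functions, and their smooth variation can mask the jumps of the others.

We make two contributions. The first is a lower bound for all tests. For smoothness $s$, it shows that the rate $(\log N/T)^{s/(2s+1)}$ of a maximum test cannot be improved when $k\le N^{\kappa-\delta}$, where
$$
\kappa=\frac{s+1}{2s+1}.
$$
The proof places a discontinuous function on an analytic curve that passes through smooth functions, and extrapolates along that curve.

The second contribution is a test that attains the bound up to a constant, under the conditions of Theorem 3.2. It multiplies jump estimators from disjoint time blocks, and averages over bandwidth vectors with a fixed product. This identifies the whole critical window around $N^\kappa$, including a logarithmic *gain*. For example, when $s=2$ and $k=N^{3/5}$, the rate is $\{(\log\log N)^2/(T\log N)\}^{2/5}$.

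Three lines of work are closest to ours. The first is sparse detection, where the Gaussian mean model has its transition at $\sqrt N$ (Ingster, 1997; Baraud, 2002; Donoho and Jin, 2004; Collier, Comminges and Tsybakov, 2017). Liu, Gao and Samworth (2021) obtain exact rates for sparse change points, with constant means under the null. Gayraud and Ingster (2012) and Kotekal and Gao (2023) treat sparse nonparametric alternatives, with zero signal under the null. None of these null hypotheses has an unknown smooth function in each coordinate. For a single series, the effect of such a function is classical; see Armstrong and Kolesár (2018).

The second is testing with a composite null (Ingster, 2001; Carpentier and Verzelen, 2019; Kania et al., 2025). Like these papers we match moments, following Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). In sequence models the nuisance in each coordinate is a scalar of prescribed size. Here the statistician can shrink it by undersmoothing, so the joint moments at all bandwidths must be matched together. Complex analysis was used earlier for statistical lower bounds by Polyanskiy, Suresh and Wu (2017).

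The third concerns higher-order statistics. Sums of unbiased estimators of powers appear in He et al. (2021). Restricting a product of resolutions is the hyperbolic cross idea (Smolyak, 1963), which Robins et al. (2017) apply to U-statistics. We use it to create many weakly correlated statistics with the same bias bound.

Section 2 describes the hypotheses and the tests. Section 3 gives the assumptions, the theorems and the intuition, and Section 4 concludes. All proofs are in the Supplementary Materials below.

*Notation.* We write $[N]=\{1,\dots,N\}$, $|v|_q$ for the $\ell_q$ norm, and $|v|_0$ for the number of nonzero entries. The total variation norm of a measure is $\|\nu\|$. Constants $c,C$, and those implicit in $\asymp$, may depend on the fixed parameters $s,L,C_g,\sigma,a,\alpha$ below, but not on $N,T,k$. All results are for sufficiently large $N$ and $T$.

## 2. Model Setup and Test Procedure

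### 2.1 Model Setup

We observe $(X_{jt},Y_{jt})$ from (1). The functions $f_j$ have smoothness $s\ge1$, and CKSW take $s=2$. Put $s_0=\lceil s\rceil-1$. For $1\le k\le N$ define
$$
\varepsilon=\frac kN,\qquad \Lambda=\log\frac{eN}{k},\qquad R=\frac{\Lambda}{N\varepsilon^{2+1/s}}=\Lambda\Big(\frac{N^\kappa}{k}\Big)^{2+1/s},
$$
and
$$
W=\log(1+R^{1/4}),\qquad D=\frac{W^2}{\Lambda},\qquad r_k=\Big(\frac DT\Big)^{s/(2s+1)}. \tag{2}
$$
The quantity $R$ decreases in $k$. It equals one at a real number $k_*\asymp N^\kappa(\log N)^{1-\kappa}$, and
$$
r_k\asymp\begin{cases}\{\log^2(ek_*/k)/(T\log N)\}^{s/(2s+1)},&k\le k_*,\\[2pt] (N/k)^{1/2}\,(T^2N\Lambda)^{-s/(4s+2)},&k>k_*.\end{cases}
$$
We also use
$$
\bar r=\{\log(eN)/T\}^{s/(2s+1)},\qquad \eta=\max\{\varepsilon^{1/s},\,N^{-1/(2s+1)}\}.
$$

### 2.2 Hypotheses and Estimators

Let $\Gamma(k,\rho)=\{v\in\mathbb R^N:|v|_0\le k,\ |v|_2^2\ge k\rho^2\}$. The existence problem is
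$$
H_0^{(1)}:\gamma=0\qquad\text{against}\qquad H_a^{(1)}:\gamma\in\Gamma(k,\rho).
$$
The homogeneity problem, considered only for $k\le N/2$, is
$$
H_0^{(2)}:\gamma\in\mathbb R\mathbf 1\qquad\text{against}\qquad H_a^{(2)}:\gamma\in\mathbb R\mathbf 1+\Gamma(k,\rho).
$$

Fix $\alpha\in(0,1)$. The risk of a test over a class $\mathcal Q$ of laws is its largest type I error plus its largest type II error. Let $\rho_k^{(1)}(\mathcal Q)$ and $\rho_k^{(2)}(\mathcal Q)$ be the infima of those $\rho$ for which some test, possibly randomized, has risk at most $\alpha$. A statement about $\rho_k$ applies to both.

Divide the periods into $m$ consecutive blocks of length $\lfloor T/m\rfloor$, discarding any remainder. Within block $i$ of series $j$, fit polynomials of degree $s_0$ by least squares on $[0,b]$ and on $[-b,0)$. Let $\hat\gamma_{ji}(b)$ be the right intercept minus the left intercept, or zero if either fit is not unique.

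### 2.3 Test Procedure

The tuning parameters are an even integer $m\ge2$, numbers $\Delta>0$ and $\tau\in(0,1)$, and constants $C',C''$. They are chosen in Section A.3. For the rate $r_k$ we take $\Delta=D$ and $m\asymp\log(e+R)$.

**Algorithm 1 (existence).**

1. Use $2\lceil8\log(eN)\rceil+1$ blocks. Let $\tilde\gamma_j$ be the median over $i$ of $\hat\gamma_{ji}(\bar r^{1/s})$.
2. Put $h=(\Delta/T)^{1/(2s+1)}$, $K=\lceil m^{-1}\log_4(1/\eta)\rceil$ and $J=\lfloor\tau K\rfloor$. Let $\mathcal L$ consist of the vectors $\mathbf l=(l_1,\dots,l_m)$ with
$$
l_i=K+n_i-n_{i-1},\qquad n_0=n_m=0,\qquad n_1,\dots,n_{m-1}\in\{0,\dots,J\}.
$$
3. Now use $m$ blocks, and compute
$$
S=\sum_{j=1}^NS_j,\qquad S_j=\frac1{|\mathcal L|}\sum_{\mathbf l\in\mathcal L}\ \prod_{i=1}^m\hat\gamma_{ji}(4^{-l_i}h).
$$
4. Reject if $\max_j|\tilde\gamma_j|>C'\bar r$ or $S>k(C''h^s)^m$.

Every $\mathbf l\in\mathcal L$ has nonnegative entries with sum $mK$, and $|\mathcal L|=(J+1)^{m-1}$. All bandwidths in Step 3 are at least
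$$
b_{\min}=4^{-K-J}h\ \ge\ h\,\eta^{(1+\tau)/m}/16. \tag{3}
$$
Step 1 gives a maximum test of the CKSW type. The median-of-means device (Nemirovsky and Yudin, 1983) lets it work with only two error moments.

**Algorithm 2 (homogeneity).** Draw a shift $\pi$ uniformly from the integers modulo $N$. Run Steps 2–4 on the differences $\tilde\gamma_j-\tilde\gamma_{j+\pi}$ and $\hat\gamma_{ji}-\hat\gamma_{j+\pi,i}$. Repeat with a fixed number of independent shifts, and reject if any run rejects.

## 3. Main Theorems

### 3.1 Assumptions

Fix $L>0$, $C_g\ge2$ and $\sigma^2\ge2$. Let $\mathcal F_t$ be generated by all covariates up to time $t$.

**Assumption 1 (Smoothness).** For each $j$ there are polynomials $p_j^\pm$ of degree at most $s_0$ such that $|f_j(x)-p_j^\pm(x)|\le L|x|^s$ for $0\le\pm x\le1$.

**Assumption 2 (Covariates).** Given $\mathcal F_{t-1}$, each $X_{jt}$ has a density between $1/C_g$ and $C_g$ on $[-1,1]$. Each pair $(X_{jt},X_{j't})$ with $j\ne j'$ has a conditional density at most $C_g$ on $[-1,1]^2$.

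**Assumption 3 (Errors).** Given $\mathcal F_T$, the vectors $(e_{jt})_{j\le N}$ are centered and independent over $t$, and $\mathbb E(e_{jt}^2\mid\mathcal F_T)\le\sigma^2$.

Let $\mathcal P$ be the class of laws satisfying Assumptions 1–3. It allows unknown heterogeneous design densities, serially dependent covariates and any error correlation across series. Compared with CKSW, it asks less of the moments and of the smoothness of the densities. It asks more in requiring serially independent errors and a lower bound on the conditional densities. Let $\mathcal P_{\rm unc}\subset\mathcal P$ be the subclass in which errors of different series are uncorrelated given $\mathcal F_T$.

The lower bounds use two small subclasses of $\mathcal P_{\rm unc}$. In both, observations are independent over $(j,t)$, the covariates are uniform on $[-1,1]$, and
$$
f_j\in C^{s_0}(\mathbb R),\qquad |f_j^{(s_0)}(x)-f_j^{(s_0)}(y)|\le L|x-y|^{s-s_0}. \tag{4}
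$$

* In $\mathcal P_{\rm G}$, the errors are standard normal and independent of the covariates.
* In $\mathcal P_{\rm lat}$, we have $Y_{jt}=U_{jt}^0+(U_{jt}^1-U_{jt}^0)\mathbf 1\{X_{jt}\ge0\}+\epsilon_{jt}$, with independent standard normal $\epsilon_{jt}$. The latent variables $U_{jt}^0,U_{jt}^1\in\{-1,1\}$ have conditional means $f_j(X_{jt})$ and $f_j(X_{jt})+\gamma_j$.

For $s=2$, both are submodels of the structural model of CKSW.

### 3.2 Lower Bounds

**Theorem 3.1 (Lower bound).** *Uniformly in $k$:*

*(i) If $N\le e^T$, then $\rho_k(\mathcal P_{\rm lat})\ge c\,r_k$.*

*(ii) If $N\le T^a$ for a fixed $a<4s$, then $\rho_k(\mathcal P_{\rm G})\ge c\,r_k$.*

Part (i) covers every dimension allowed by CKSW. Part (ii) shows that the obstruction is already present with independent Gaussian errors of known variance and a known design distribution.

### 3.3 Attainability

**Theorem 3.2 (Minimax rate).** *Let $N\le T^a$ for a fixed $a>0$. Uniformly in the stated range of $k$:*

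*(i) If $k\le k_*$, then $\rho_k(\mathcal P)\asymp r_k$.*

*(ii) If $a<1/s$, then $\rho_k(\mathcal P)\asymp r_k$ for all $k$.*

*(iii) If $a<4s$, then $\rho_k(\mathcal P_{\rm unc})\asymp\rho_k(\mathcal P_{\rm G})\asymp r_k$ for all $k$.*

*(iv) If $k>k_*$, then $\rho_k(\mathcal P)\le C(T\log N)^{-s/(2s+1)}$.*

*Algorithms 1 and 2 attain the upper bounds.*

**Corollary 1 (When the maximum is optimal).** *Let $N\to\infty$ with $N\le T^a$. Over $\mathcal P$, a test based only on Step 1 attains separation $C\bar r$ for every $k$. This is the minimax order if and only if*
$$
\limsup\frac{\log k}{\log N}<\frac{s+1}{2s+1}.
$$

The exponent $1/s$ in Theorem 3.2(ii) cannot be raised, as the next result shows.

**Proposition 1 (A floor under dependence).** *For all $N,T,k$, we have $\rho_k(\mathcal P)\ge2(1-\alpha)T^{-1/2}$. In particular, $\rho_k(\mathcal P)/r_k\to\infty$ if $k=\lfloor N/2\rfloor$ and $N/T^{1/s}\to\infty$.*

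Thus, for polynomial $N$, cross-sectional dependence does not affect the minimax rate when $k\le k_*$, but it can affect it for denser alternatives.

### 3.4 Key Intuition on the Transition

This subsection is heuristic. Take a product of $m$ independent jump estimators with bandwidths $b_1,\dots,b_m$, and put $B=\prod_ib_i$. For a series without a jump, its bias is of order $B^s$ and its variance is of order $1/(T^mB)$. Biases add linearly over the series, so for fixed $m$ detection requires
$$
k\rho^m\ \gtrsim\ NB^s+\{N/(T^mB)\}^{1/2}.
$$
The best $B$ gives $\rho\gtrsim T^{-s/(2s+1)}(N^\kappa/k)^{1/m}$. The transition is at $N^\kappa$ for every degree $m$.

Only the product $B$ enters this calculation. Averaging over about $(\Lambda/m)^{m-1}$ factorizations of $B$ lowers the variance without changing the bias bound. Optimizing over $m$ then produces the logarithms in (2).

For the lower bound, split a localized step into bumps $\psi_l$ at distance about $4^{-l}$ from the threshold, and consider the curve $\omega\mapsto\sum_l\omega^l\psi_l$. Its values are $s$-smooth for $|\omega|\le4^{-s}$ and square integrable for $|\omega|<2$. At $\omega=1$ it equals the step.

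Extrapolating from the small circle to $\omega=1$ at degree $M$ needs a signed mixture of mass $4^{sM}$ and leaves a squared error of about $4^{-M}$. The series without jumps supply mass $1/\varepsilon$ per jump. The remaining information is therefore about $N\varepsilon^{2+1/s}$, which is small when $k\ll N^\kappa$.

## 4. Conclusion

Series-specific smooth components move the transition between sparse and dense alternatives from $\sqrt N$ to $N^{(s+1)/(2s+1)}$. Under the conditions of Theorem 3.2, formula (2) gives the exact order for both testing problems of CKSW at known thresholds.

Our tests use $k$ and the constants in Assumptions 1–3, and we have not calibrated them for finite samples. The upper bounds do not cover the serially correlated errors allowed by CKSW. For $k>k_*$, we have not determined the exact rate when $N$ exceeds the ranges in Theorem 3.2(ii) and (iii).

## References

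Armstrong, T. B. and Kolesár, M. (2018). Optimal inference in a class of regression models. *Econometrica* 86.

Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. *Bernoulli* 8.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.

Carpentier, A. and Verzelen, N. (2019). Adaptive estimation of the sparsity in the Gaussian vector model. *Ann. Statist.* 47.

Chen, L., Keilbar, G., Su, L. and Wang, W. (2023). High-dimensional inference on jumps in nonparametric time series regression models. arXiv:2312.01162, revised version.

Collier, O., Comminges, L. and Tsybakov, A. B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.* 45.

Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* 32.

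Gayraud, G. and Ingster, Y. (2012). Detection of sparse additive functions. *Electron. J. Stat.* 6.

He, Y., Xu, G., Wu, C. and Pan, W. (2021). Asymptotically independent U-statistics in high-dimensional testing. *Ann. Statist.* 49.

Ingster, Y. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* 6.

Ingster, Y. (2001). On testing a hypothesis which is close to a simple hypothesis. *Theory Probab. Appl.* 45.

Kania, L., Manole, T., Wasserman, L. and Balakrishnan, S. (2025). Testing imprecise hypotheses. arXiv:2510.20717.

Kotekal, S. and Gao, C. (2023). Minimax signal detection in sparse additive models. arXiv:2304.09398.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

Liu, H., Gao, C. and Samworth, R. J. (2021). Minimax rates in sparse, high-dimensional change point detection. *Ann. Statist.* 49.

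Nemirovsky, A. and Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization.* Wiley.

Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. *Proc. COLT.*

Robins, J., Li, L., Mukherjee, R., Tchetgen Tchetgen, E. and van der Vaart, A. (2017). Minimax estimation of a functional on a structured high-dimensional model. *Ann. Statist.* 45.

Smolyak, S. A. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. *Soviet Math. Dokl.* 4.

---

# Supplementary Materials

## A. Proofs of the Main Results

### A.1 Three Lemmas

These lemmas are proved in Section B.

**Lemma A.1 (Elementary relations).**

*(a) We have $\log(eN)+\log R\le4\Lambda$ and $W\le2\Lambda$. Moreover, $W\asymp R^{1/4}$ for $R\le1$, and $W\asymp1+\log R$ for $R\ge1$.*

*(b) We have*
$$
\frac{\Lambda-1}{2s+1}\le\log\frac1\eta\le\Lambda,\qquad \varepsilon\le\eta^s\le\varepsilon\max(1,R),\qquad \frac{\Lambda}{N\varepsilon^2\eta}\ge\min(R,R^{2/3}).
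$$

*(c) Let $N\le T^a$, fix $\tau\in(0,1)$, and put $b_*=r_k^{1/s}\eta^{(1+\tau)/2}$. If $a(1+\tau)<4s$, then $Tb_*\ge T^c$. If $a(1+\tau)<1/s$, then $Tb_*^{2s}\ge T^c$.*

The next lemma is the core of the lower bound. It imitates the sequence $(1,1,\dots)$ by a signed mixture of rapidly decaying sequences.

**Lemma A.2 (Extrapolation).** *Let $\Xi$ be the set of real sequences $(\xi_l)_{l\ge0}$ with $|\xi_l|\le\sqrt2\,4^{-sl}$. For every integer $M\ge0$ there is a real signed measure $\nu$ on $\Xi$ with $\nu(\Xi)=1$ and $\|\nu\|\le4\cdot4^{sM}$, such that for all $m\ge1$ and $\mathbf l\in\{0,1,\dots\}^m$,*
$$
\Big|1-\int\xi_{l_1}\cdots\xi_{l_m}\,d\nu\Big|\le7^m\,\mathbf 1\{|\mathbf l|_1+m>M\}.
$$

**Lemma A.3 (Local estimators).** *Suppose Assumptions 1–3 hold and $N\le T^a$. Use $m=O(\log T)$ blocks and $O(\log T)$ bandwidths in $[b_{\min},1]$, where $Tb_{\min}\ge T^c$. There are a constant $C_0\ge1$ and an $\mathcal F_T$-measurable event, of probability $1-o(1)$ uniformly over $\mathcal P$, on which, for all $j,i,b,b'$,*
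$$
|\mathbb E(\hat\gamma_{ji}(b)\mid\mathcal F_T)-\gamma_j|\le C_0b^s,\qquad |\operatorname{Cov}(\hat\gamma_{ji}(b),\hat\gamma_{ji}(b')\mid\mathcal F_T)|\le\frac{C_0m}{T\max(b,b')}. \tag{5}
$$
*If $Tb_{\min}^2\ge T^c$, the event can be chosen so that, for $j\ne j'$, also*
$$
|\operatorname{Cov}(\hat\gamma_{ji}(b),\hat\gamma_{j'i}(b')\mid\mathcal F_T)|\le C_0m/T. \tag{6}
$$

### A.2 Proof of Theorem 3.1

The hypotheses of the existence problem are contained in those of the homogeneity problem. It therefore suffices to treat existence. We construct one prior under each hypothesis and bound the $\chi^2$ divergence between the two mixtures.

**Step 1: the functions.** Let $\rho=c_\star r_k$ for a small constant $c_\star$. Put $\gamma_\star=4\rho$ and $w=(C_\star\gamma_\star/L)^{1/s}$, where $C_\star$ is chosen below.

Fix a nonincreasing $C^\infty$ function $\varphi$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1,\infty)$. Define
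$$
\psi(x)=\varphi(x/w)\mathbf 1\{x\ge0\},\qquad \psi_l(x)=\varphi(4^lx/w)-\varphi(4^{l+1}x/w),\quad l\ge0.
$$
Each $\psi_l$ is nonnegative and supported on $[4^{-l-2}w,4^{-l}w]$. Away from zero, $\sum_l\psi_l=\psi\le1$.

The function $\gamma_\star\psi$ has jump $\gamma_\star$ and smooth part $\gamma_\star\{\varphi(x/w)-1\}$. This smooth part has Hölder constant at most $C\gamma_\star w^{-s}$.

For $\xi\in\Xi$, put $f_\xi=\gamma_\star\sum_l\xi_l\psi_l$. This function vanishes for $x\le0$. At most three supports contain any given $x>0$, so
$$
|f_\xi^{(q)}(x)|\le C\gamma_\star w^{-s}x^{s-q},\qquad 0\le q\le s_0+1.
$$
Hence $f_\xi\in C^{s_0}(\mathbb R)$, with Hölder constant at most $C\gamma_\star w^{-s}$. To check this for $x<y$ with $y>0$, use $q=s_0$ when $x\le y/2$, and use the mean value theorem with $q=s_0+1$ otherwise.

Choose $C_\star$, depending only on $s$ and $\varphi$, so that all these smooth parts satisfy (4). Since $D\le4\Lambda\le8T$, a small $c_\star$ gives $w\le1$ and $\gamma_\star\le1/2$. The regression functions $\pm\gamma_\star\psi$ and $\pm f_\xi$ are then admissible in both models.

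In part (i), set $\tau=1$. In part (ii), fix $\tau\in(0,1)$ with $a(1+\tau)<4s$. Put
$$
\zeta=196\gamma_\star^2/\tau,\qquad z=2Tw\zeta.
$$
Then $z=c'W^2/\Lambda$, where the constant $c'$ tends to zero with $c_\star$. We take $c'\le1/16$, so that $z\le W/8\le\Lambda/4$.

Let $Q$ be the law of one series with regression function zero, and let $\mathrm L_\mu$ be the likelihood ratio for regression function $\mu$. Write $G$ for the uniform law on $[-1,1]$. In the Gaussian model,
$$
\mathbb E_Q\mathrm L_\mu\mathrm L_{\mu'}=\Big\{1+\int(e^{\mu\mu'}-1)\,dG\Big\}^T. \tag{7}
$$
In the latent model we let the statistician observe the signs $B_t=Y_t-\epsilon_t$. This can only help, because $Y_t$ can be simulated from $B_t$. Then $\mathrm L_\mu=\prod_t\{1+\mu(X_t)B_t\}$, and
$$
\mathbb E_Q\mathrm L_\mu\mathrm L_{\mu'}=\Big\{1+\int\mu\mu'\,dG\Big\}^T. \tag{8}
$$

**Step 2: the case $k\le N^{1/3}$.** Here the classical sparse prior suffices. Form $k$ disjoint groups of $\lfloor N/k\rfloor$ series. In each group, give one uniformly chosen series the function $\gamma_\star\psi$, and give all remaining series the function zero.

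Both (7) and (8) give $\mathbb E_Q\mathrm L_{\gamma_\star\psi}^2\le e^z\le(eN)^{1/4}$. The divergence from $Q^{\otimes N}$ therefore satisfies
$$
1+\chi^2\le\Big(1+\frac{e^z}{\lfloor N/k\rfloor}\Big)^k\le\exp(CN^{-1/12}).
$$
The minimax risk thus tends to one. From now on, let $k>N^{1/3}$.

**Step 3: the priors.** Apply Lemma A.2 with $M=\lfloor\log_4(1/\eta)\rfloor$. Then $\|\nu\|\le4\eta^{-s}\le4/\varepsilon$ and $4^{-M-1}\le\eta$.

Let $\bar\nu$ be the average of the images of $\nu$ under $\xi\mapsto f_\xi$ and $\xi\mapsto-f_\xi$. Write its Jordan decomposition as $\bar\nu_+-\bar\nu_-$. Let $\bar\delta$ put mass $1/2$ at each of $\pm\gamma_\star\psi$, and set $p_0=1-\varepsilon\|\bar\nu_+\|/8\ge1/2$. Define
$$
\Pi_0=p_0\delta_0+\tfrac\varepsilon8\bar\nu_+,\qquad \Pi_1=p_0\delta_0+\tfrac\varepsilon8(\bar\nu_-+\bar\delta).
$$
Both are probability measures, because $\bar\nu$ has total mass one.

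Draw the $N$ regression functions independently from $\Pi_0$ or from $\Pi_1$. Under $\Pi_0$ there are no jumps. Under $\Pi_1$ the number of jumps is binomial with mean $k/8$. By Chebyshev's inequality it lies in $[k/16,k]$ with probability at least $1-32/k$, and then $\gamma\in\Gamma(k,\rho)$.

Let $P_0,P_1$ be the resulting laws of one series. Since $P_0\ge Q/2$,
$$
\chi^2(P_1,P_0)\le\frac{\varepsilon^2V}{32},\qquad V=\mathbb E_Q\Big\{\int\mathrm L_\mu\,d(\bar\delta-\bar\nu)(\mu)\Big\}^2. \tag{9}
$$

**Step 4: expansion of $V$.** All functions involved are uniformly bounded, so we may expand (7) and integrate term by term. This gives
$$
V=\sum_{p=1}^T\binom Tp\sum_{q_1,\dots,q_p\ge1}\frac{1}{\prod_iq_i!}\int E_{\mathbf q}^2\,dG^{\otimes p},\qquad E_{\mathbf q}(x)=\int\prod_{i=1}^p\mu(x_i)^{q_i}\,d(\bar\delta-\bar\nu)(\mu).
$$
By (8), the latent model has only the terms with $q_1=\dots=q_p=1$.

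Write $m=\sum_iq_i$. If $m$ is odd, then $E_{\mathbf q}=0$ by symmetry. If $m$ is even, let $y_1,\dots,y_m$ list the $x_i$ with multiplicities $q_i$. For almost every $x$,
$$
E_{\mathbf q}(x)=\gamma_\star^m\sum_{\mathbf l}\Big(1-\int\xi_{l_1}\cdots\xi_{l_m}\,d\nu\Big)\prod_{i=1}^m\psi_{l_i}(y_i).
$$
A nonzero term requires $0<y_i\le4^{-l_i}w$ for all $i$, and $|\mathbf l|_1\ge M+1-m$. Together these force $\prod_i(y_i/w)\le4^m\eta$. Since the $\psi_l$ are nonnegative with sum at most one, we also have $|E_{\mathbf q}|\le(7\gamma_\star)^m$.

Therefore, with $U_1,U_2,\dots$ independent and uniform on $(0,1)$,
$$
V\le\sum_{p\ge1}\frac{(Tw)^p}{p!}\sum_{\mathbf q:\,m\ge2}\frac{(49\gamma_\star^2)^m}{\prod_iq_i!}\ \mathbb P\Big(\prod_{i=1}^pU_i^{q_i}\le4^m\eta\Big). \tag{10}
$$

**Step 5: the terms with $m=p$.** For $0<y\le1$,
$$
\mathbb P(U_1\cdots U_m\le y)=y\sum_{u<m}\frac{\log^u(1/y)}{u!}.
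$$
The probability in (10) is thus at most $4^m\eta\sum_{u<m}\Lambda^u/u!$. This bound also holds when $4^m\eta>1$.

Write $m=1+u+v$, and use $m!\ge u!\,v!$ and $(u!)^{-2}\le4^u/(2u)!$. The terms with $m=p$ contribute at most
$$
\eta\sum_{m\ge2}\frac{z^m}{m!}\sum_{u<m}\frac{\Lambda^u}{u!}\ \le\ \eta z\sum_{u+v\ge1}\frac{(z\Lambda)^u}{(u!)^2}\frac{z^v}{v!}\ \le\ \eta z\{e^z\cosh(2\sqrt{z\Lambda})-1\}. \tag{11}
$$

**Step 6: the terms with $m>p$.** These occur only in part (ii). Let $q=\max_iq_i\ge2$. By Markov's inequality with exponent $-(1-\tau)/q$, the probability in (10) is at most $(4/\tau)^m\eta^{(1-\tau)/q}$. Each term is therefore at most
$$
\frac{(z/2)^p}{p!\prod_iq_i!}\ \zeta^{m-p}\eta^{(1-\tau)/q}.
$$

Now $w$ is a constant multiple of $r_k^{1/s}$, and $z=O(\log T)$. Lemma A.1(c) thus gives $2Tw\eta^{(1+\tau)/2}\ge\max(1,z)$ for large $T$. Equivalently,
$$
\zeta\le\min(1,z)\,\eta^{(1+\tau)/2}.
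$$
It follows that $\zeta^{m-p}\eta^{(1-\tau)/q}\le z\eta$. For $q=2$ use $m-p\ge1$, and for $q\ge3$ use $m-p\ge2$.

Since $\sum_{\mathbf q}1/\prod_iq_i!\le2^p$, these terms sum to at most $\eta z(e^z-1)$. This is bounded by the right side of (11).

**Step 7: conclusion.** Put $y=2\sqrt{z\Lambda}\le W/2$. As $z\le\min(W/8,W^2/16)$,
$$
e^z\cosh y-1\le(z+y^2/2)e^{z+y}\le W^2e^W.
$$
Hence $V\le2c'\eta W^4e^W/\Lambda$. By (9) and Lemma A.1(b),
$$
N\chi^2(P_1,P_0)\le c'\,\frac{W^4e^W}{\min(R,R^{2/3})}\le Cc'.
$$
The last bound holds for every $R>0$, because $e^W=1+R^{1/4}$.

The total variation distance between $P_1^{\otimes N}$ and $P_0^{\otimes N}$ is therefore at most $(e^{Cc'}-1)^{1/2}$. Every test has risk at least $1-(e^{Cc'}-1)^{1/2}-32/k$. This exceeds $\alpha$ for small $c_\star$ and large $N$. ∎

### A.3 Proof of Theorem 3.2

The lower bounds follow from Theorem 3.1 and the inclusions between the classes. For the upper bounds, we first prove the following claim and then choose the tuning parameters.

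**Claim.** *Let $N\le T^a$ and fix $\tau\in(0,1)$. Suppose that, for a constant $C_1$,*
$$
\log R\le m\le C_1\log(eN),\qquad R^{1/m}m^2\le C_1\Lambda\Delta,\qquad \Delta\log(eN)\le C_1m^2. \tag{12}
$$
*Put $r=h^s=(\Delta/T)^{s/(2s+1)}$, and let $c_1>0$ be a constant. If $Tb_{\min}^{2s}\ge T^{c_1}$, then $\rho_k(\mathcal P)\le Cr$. If $Tb_{\min}\ge T^{c_1}$, then $\rho_k(\mathcal P_{\rm unc})\le Cr$.*

We condition on $\mathcal F_T$ and work on the events of Lemma A.3 for both block divisions. In the first case (6) holds, since $s\ge1$. In the second case the covariances in (6) vanish. No constant below depends on $m$.

To cover homogeneity as well, we allow two relaxations:

* Under the alternative we assume only $|\gamma|_0\le2k$ and $|\gamma|_2^2\ge k\rho^2/4$.
* Each $j$ may have two exceptional partners $j'$ for which no bound on the cross-covariances is available.

**Step 1: large jumps.** By (5), each estimator in Step 1 of Algorithm 1 has root mean square error at most $C\bar r$. For large $C'$, it is within $C'\bar r/2$ of $\gamma_j$ with probability at least $3/4$. Hoeffding's inequality and a union bound give
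$$
\mathbb P\big(\max_j|\tilde\gamma_j-\gamma_j|>C'\bar r/2\big)\le1/N. \tag{13}
$$
The maximum therefore rejects with probability $o(1)$ under the null, and with probability $1-o(1)$ if $|\gamma|_\infty>2C'\bar r$. We may assume $|\gamma|_\infty\le2C'\bar r$.

**Step 2: numerical bounds.** Put
$$
v=\frac m{Th}=\frac{mr^2}{\Delta},\qquad \Omega=\frac{3^m4^{mK}}{|\mathcal L|}.
$$
By Lemma A.1(b), $J+1\ge\max(1,\tau K)\ge c\Lambda/m$ and $4^{mK}\le4^m\varepsilon^{-1/s}$. Using the identity $N\Lambda\varepsilon^{-1/s}=k^2R$ and then (12),
$$
N\Omega v^m\le C^mk^2R\Big(\frac{m^2}{\Lambda\Delta}\Big)^mr^{2m}\le k^2(Cr)^{2m}. \tag{14}
$$

Conditions (12) also give $\Delta\le Cm\le C\log(eN)$. Thus $h\le1$ for large $T$, $r^2\le Cv$, and
$$
\frac{\bar r}{r}\le C\Big\{\frac{\log(eN)}\Delta\Big\}^{1/2}\le\frac{Cm}{\Delta}=\frac{Cv}{r^2}.
$$
Combining this with (14) and $k\le N$ yields
$$
\Omega\bar r^m\le k(Cr)^m. \tag{15}
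$$

**Step 3: the mean.** Since $m=O(\log T)$, we can fix a constant $\lambda\in(0,1/2]$ with
$$
\{(1+\lambda)/(1-\lambda)\}^{2m}\le T^{c_1/4}.
$$
Define
$$
Z=\sum_j|\gamma_j|^m,\qquad t_j(l)=|\gamma_j|+C_0r4^{-sl},\qquad A_j=\frac1{|\mathcal L|}\sum_{\mathbf l\in\mathcal L}\prod_it_j(l_i).
$$
The blocks are independent, so (5) gives $|\mathbb ES_j|\le A_j$. There are three kinds of series.

* If $\gamma_j=0$, then $A_j=(C_0r)^m4^{-smK}\le(C_0r)^m\eta^s\le\varepsilon(eC_0r)^m$. The last step uses Lemma A.1(b) and $R\le e^m$.
* If $0<|\gamma_j|<C_0r/\lambda$, then $A_j$ and $|\gamma_j|^m$ are at most $(Cr)^m$. There are at most $2k$ such series.
* If $|\gamma_j|\ge C_0r/\lambda$, the mean of each factor is within $\lambda|\gamma_j|$ of $\gamma_j$. As $m$ is even, $(1-\lambda)^m|\gamma_j|^m\le\mathbb ES_j\le A_j\le(1+\lambda)^m|\gamma_j|^m$.

With $u=k(C_2r)^m$ and $C_2$ large enough, we obtain
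$$
\mathbb ES\ge(1-\lambda)^mZ-u,\qquad |\mathbb ES|\le\sum_jA_j\le(1+\lambda)^mZ+u. \tag{16}
$$

**Step 4: the variance.** By (5), for $l,l'\ge0$,
$$
|\mathbb E\,\hat\gamma_{ji}(4^{-l}h)\,\hat\gamma_{ji}(4^{-l'}h)|\le\{t_j(0)^2+C_0v\}\,4^{\min(l,l')}.
$$
For $\mathbf l,\mathbf l'\in\mathcal L$ we have $\prod_i4^{\min(l_i,l_i')}=4^{mK}2^{-|\mathbf l-\mathbf l'|_1}$. Also $\sum_{\mathbf l'}2^{-|\mathbf l-\mathbf l'|_1}\le3^m$. Hence
$$
\mathbb ES_j^2\le\Omega\{t_j(0)^2+C_0v\}^m\le C^m\Omega\,(\bar r^m|\gamma_j|^m+v^m).
$$
By (14) and (15), after enlarging $C_2$, we have $3\sum_j\mathbb ES_j^2\le u^2+uZ$. By the Cauchy–Schwarz inequality, this bounds the sum of the variances and the covariances of exceptional pairs.

Any other pair $j\ne j'$ is uncorrelated in the second case of the claim. In the first case, the right side of (6) is at most $mT^{-c_1}t_j(l)t_{j'}(l')$ at all levels used, because $t_j(l)\ge C_0b_{\min}^s$. Expanding the product over blocks gives
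$$
|\operatorname{Cov}(S_j,S_{j'})|\le\{(1+mT^{-c_1})^m-1\}A_jA_{j'}\le T^{-c_1/2}A_jA_{j'}.
$$
In both cases, therefore,
$$
\operatorname{Var}S\le u^2+uZ+T^{-c_1/2}\{(1+\lambda)^mZ+u\}^2. \tag{17}
$$

**Step 5: size and power.** Take $C''=\theta C_2$ with $\theta>1$, so that the critical value for $S$ is $\theta^mu$. Under the null $Z=0$. Then (16), (17) and Chebyshev's inequality give
$$
\mathbb P(S>\theta^mu)\le2/(\theta^2-1)^2.
$$

Under the alternative, Hölder's inequality gives $Z\ge2k(\rho^2/8)^{m/2}\ge k(\rho/3)^m$. Let $\rho=3HC_2r$ with $H\ge4\theta$. Then $Z\ge H^mu$, so $\mathbb ES-\theta^mu\ge(1-\lambda)^mZ/2$. By (17) and the choice of $\lambda$,
$$
\mathbb P(S\le\theta^mu)\le16(4/H)^m+8T^{-c_1/4}.
$$
Choosing $\theta$ and then $H$ large makes both errors smaller than any prescribed constant. This proves the claim for existence.

**Step 6: homogeneity.** Fix a shift $\pi$. The differenced estimators target $\gamma_j-\gamma_{j+\pi}$ and satisfy (5) with $4C_0$ in place of $C_0$. Unless $j'\in\{j,j\pm\pi\}$, their cross-covariances satisfy (6) with $4C_0$, or vanish in the uncorrelated case. By (13), the differenced medians all have error at most $C'\bar r$ with probability $1-o(1)$.

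Under the null the target is zero. Under the alternative, write $\gamma=\gamma_0\mathbf 1+\vartheta$ with $\vartheta\in\Gamma(k,\rho)$. The target has at most $2k$ nonzero entries, and its squared norm is at least
$$
F_\pi=\sum_j\vartheta_j^2\,\mathbf 1\{\vartheta_{j+\pi}=0\}.
$$
We have $F_\pi\le|\vartheta|_2^2$, and $\mathbb E_\pi F_\pi\ge|\vartheta|_2^2/2$ because $k\le N/2$. Hence $F_\pi\ge k\rho^2/4$ with probability at least $1/3$. For such a shift, Steps 1–5 apply.

Use $q$ shifts, where $(2/3)^q\le\alpha/3$, and make both errors of each run at most $\alpha/(3q)$. The total risk is then at most $\alpha$. This proves the claim.

**Step 7: tuning.** Recall that $k\le k_*$ is equivalent to $R\ge1$.

*Part (i).* Take $\tau=1/2$ and $\Delta=D$, and let $m$ be the smallest even integer that is at least $8sa+\log R$. Lemma A.1(a) gives $m\asymp W$ and $\Lambda\asymp\log(eN)$, so (12) holds. Also $\Delta\ge c/\log T$ and $\eta\ge T^{-a/(2s+1)}$. By (3),
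$$
Tb_{\min}^{2s}\ge c\,T^{1/(2s+1)}\Delta^{2s/(2s+1)}\eta^{4s/m}\ge c\,T^{1/(4s+2)}/\log T. \tag{18}
$$
The first case of the claim applies.

*Parts (ii) and (iii).* By part (i), only $R<1$ remains. Take $m=2$ and $\Delta=D\asymp\sqrt R/\Lambda$. Lemma A.1(a) gives
$$
\Delta\log(eN)\le C\sqrt R\,\{4+\log(1/R)\}\le C,
$$
so (12) holds. Choose $\tau$ with $a(1+\tau)<1/s$ in part (ii), and with $a(1+\tau)<4s$ in part (iii). The required bound on $b_{\min}$ follows from (3) and Lemma A.1(c).

*Part (iv).* Take $\tau=1/2$ and $\Delta=1/\log(eN)$, and let $m$ be the smallest even integer that is at least $8sa$. The function $R^{1/m}\{4+\log(1/R)\}$ is bounded on $(0,1)$, so Lemma A.1(a) gives (12). The bound (18) holds as before. ∎

### A.4 Proofs of Corollary 1 and Proposition 1

**Proof of Corollary 1.** Every vector in $\Gamma(k,\rho)$ has an entry of absolute value at least $\rho$. If $k\le N/2$, it also has a zero entry. By (13), thresholding $\max_j|\tilde\gamma_j|$ for existence, or $\max_j\tilde\gamma_j-\min_j\tilde\gamma_j$ for homogeneity, attains separation $C\bar r$.

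If the upper limit is below $\kappa$, then $W\asymp\Lambda\asymp\log N$. Hence $r_k\asymp\bar r$, and Theorem 3.1(i) gives optimality.

Otherwise, pass to a subsequence on which $k\ge N^{\kappa-o(1)}$. Where $R\ge1$, we have $W=o(\log N)$ and $\Lambda\asymp\log N$, so Theorem 3.2(i) gives $\rho_k=o(\bar r)$. Where $R<1$, Theorem 3.2(iv) gives the same conclusion. ∎

**Proof of Proposition 1.** Take independent uniform covariates and
$$
Y_{jt}=(\theta+U_t)\mathbf 1\{j\le k,\ X_{jt}\ge0\}+\epsilon_{jt},
$$
where all $U_t$ and $\epsilon_{jt}$ are independent standard normal variables, independent of the covariates. This law is in $\mathcal P$ and has $\gamma_j=\theta\mathbf 1\{j\le k\}$.

The data depend on $\theta$ only through $(\theta+U_t)_{t\le T}$. The laws for $\theta=0$ and $\theta=\rho$ are therefore within total variation distance $\rho\sqrt T/2$, which gives the bound. For $k=\lfloor N/2\rfloor$ we have $r_k\asymp T^{-1/2}(T/N^s)^{1/(4s+2)}$, which gives the last assertion. ∎

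## B. Proofs of the Technical Lemmas

**Proof of Lemma A.1.** (a) By definition,
$$
\log N+\log R=\log\Lambda+(2+1/s)(\Lambda-1)\le4(\Lambda-1).
$$
This gives the first inequality, and then $W\le\log2+\Lambda\le2\Lambda$. The two equivalences follow directly from (2).

(b) The first pair of inequalities follows from $1/N\le\varepsilon\le1$. If $\eta=\varepsilon^{1/s}$, the remaining ones are immediate. Otherwise put $x=\eta^s/\varepsilon>1$. Then $R=\Lambda x^{2+1/s}\ge x$, and $\Lambda/(N\varepsilon^2\eta)=\Lambda x^2\ge R^{2/3}$.

(c) We have $\eta^{2s+1}=N^{-1}\max(1,\Lambda/R)$ and $D\ge c\min(1,\sqrt R)/\Lambda$. Hence $D\eta^{s+1/2}\ge c/(\Lambda\sqrt N)$, and
$$
b_*^{2s+1}\ge\frac{c}{T\Lambda N^{(1+\tau)/2}}.
$$
Consequently,
$$
(Tb_*)^{2s+1}\ge cT^{2s-a(1+\tau)/2}/\Lambda,\qquad (Tb_*^{2s})^{2s+1}\ge cT^{1-sa(1+\tau)}/\Lambda^{2s}.
$$
Both assertions follow, since $\Lambda=O(\log T)$. ∎

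**Proof of Lemma A.2.** Let $\mathrm i$ be the imaginary unit. Every complex polynomial $p$ of degree at most $d$ satisfies Bernstein's inequality
$$
|p(\mathrm i)|\le(1+\sqrt2)^d\max_{[-1,1]}|p|.
$$
To see this, apply the maximum principle on the unit disc to $\omega^dp\{(\omega+\omega^{-1})/2\}$ at $\omega=\mathrm i(1-\sqrt2)$. By the Hahn–Banach and Riesz theorems, there is a complex measure $\lambda_d$ on $[-1,1]$ with $\|\lambda_d\|\le3^d$ and $\int p\,d\lambda_d=p(\mathrm i)$ for all such $p$.

Define
$$
\xi_l(\theta,t)=4^{-sl}(\cos l\theta+t\sin l\theta).
$$
For $\theta\in[0,2\pi]$ and $t\in[-1,1]$, this sequence lies in $\Xi$. Let $\nu$ be the real part of the image under $(\theta,t)\mapsto\xi(\theta,t)$ of the measure
$$
\sum_{n=0}^M4^{sn}e^{-\mathrm in\theta}\,\frac{d\theta}{2\pi}\,\lambda_{M-n}(dt).
$$
Only $n=0$ contributes to the total mass, so $\nu(\Xi)=1$. Since $4^s\ge4$,
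$$
\|\nu\|\le\sum_{n=0}^M4^{sn}3^{M-n}\le4\cdot4^{sM}.
$$

Fix $\mathbf l$ and write $n_*=|\mathbf l|_1$. The moment in the lemma is the real part of $\sum_{n=0}^M\int p_n\,d\lambda_{M-n}$, where
$$
p_n(t)=4^{sn}\int_0^{2\pi}e^{-\mathrm in\theta}\prod_{i=1}^m\xi_{l_i}(\theta,t)\,\frac{d\theta}{2\pi}.
$$
This is a polynomial in $t$ of degree at most $m$, with three properties.

* It vanishes for $n>n_*$, because the product has trigonometric degree at most $n_*$.
* It satisfies $p_n(\mathrm i)=\mathbf 1\{n=n_*\}$, because $\xi_l(\theta,\mathrm i)=4^{-sl}e^{\mathrm il\theta}$.
* It is bounded in modulus by $2^{m/2}4^{-s(n_*-n)}$ on $[-1,1]$.

Consider $n\le\min(n_*,M)$. If $M-n\ge m$, the $n$th integral equals $\mathbf 1\{n=n_*\}$. When $n_*+m\le M$, this covers every $n\le n_*$, so the moment is exactly one.

If $M-n<m$, then $\|\lambda_{M-n}\|\le3^m$. In either case, the $n$th integral has modulus at most $(3\sqrt2)^m4^{-(n_*-n)}$. Every moment is therefore bounded by $\frac43(3\sqrt2)^m$. Finally, $1+\frac43(3\sqrt2)^m\le7^m$ for $m\ge1$. ∎

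**Proof of Lemma A.3.** Let $n=\lfloor T/m\rfloor$. Fix disjoint closed intervals $I_0,\dots,I_{s_0}\subset(0,1)$ of positive length.

A sum of $n$ adapted indicators with conditional success probabilities in $[p_-,p_+]$ lies stochastically between $\mathrm{Bin}(n,p_-)$ and $\mathrm{Bin}(n,p_+)$. Apply Chernoff's inequality and a union bound over polynomially many events. With probability $1-o(1)$, the following hold for every series, block and bandwidth:

* Each set $\pm bI_q$ contains at least $cnb$ covariate values.
* The window $[-b,b]$ contains at most $Cnb$ covariate values.
* If $Tb_{\min}^2\ge T^c$, then for each $j\ne j'$ at most $Cnbb'$ periods have both $|X_{jt}|\le b$ and $|X_{j't}|\le b'$.

Put $\phi(x)=(1,x,\dots,x^{s_0})^\top$. Vandermonde matrices with distinct nodes are invertible. By compactness, the smallest eigenvalue of $\sum_q\phi(x_q)\phi(x_q)^\top$ is bounded below uniformly over $x_q\in I_q$.

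Group the observations into disjoint tuples with one point from each interval. This shows that the Gram matrix of $\phi(X_{jt}/b)$ on either side of zero has smallest eigenvalue at least $cnb$. Hence $\hat\gamma_{ji}(b)=\sum_tw_{jt}(b)Y_{jt}$, where the sum is over block $i$ and
$$
|w_{jt}(b)|\le C(nb)^{-1}\mathbf 1\{|X_{jt}|\le b\},\qquad \sum_t|w_{jt}(b)|\le C.
$$

The fits reproduce polynomials of degree $s_0$, and $p_j^+(0)=p_j^-(0)=f_j(0)$. Assumption 1 therefore gives the bias bound. By Assumption 3, each covariance has modulus at most $\sigma^2\sum_t|w_{jt}(b)w_{j't}(b')|$. The window counts give (5) for $j=j'$, and the pair counts give (6) for $j\ne j'$. ∎
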